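\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\esp}{\mathrm{esp}}

\begin{document}

\title{\textbf{Hankel singular values and approximate dimension reduction\\ for analytic fading memory filters}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The canonical realization of an input/output system discards the states that are exactly redundant. This paper estimates how many state variables are needed when a uniform output error $\epsilon$ is tolerated. We treat nonlinear fading memory filters with scalar outputs and inputs in a cube, assumed to be bounded and holomorphic on a fixed complex neighborhood of the inputs. The estimates use the singular values $\sigma_n$ of the derivative of the canonical state with respect to past inputs, taken in supremum norms and maximized over the inputs. Every continuous state-space system of dimension $n$ has error at least $c\sigma_{n+1}^2$. Conversely, if the memory fades exponentially and $\sigma_{n+1}\le\epsilon^{C\log\log(1/\epsilon)}$, then a time-invariant system with the echo state property and dimension $O(n(\log\log(1/\epsilon))^3)$ has error at most $\epsilon$. For arbitrary fading memory we prove an a priori error bound using systems that contain a periodic counter, and hence lack the echo state property. When such systems are allowed and the memory fades at least polynomially, a dimension polylogarithmic in $1/\epsilon$ suffices if and only if $\sigma_n$ decays at a stretched exponential rate. These results are approximate nonlinear counterparts of the Adamyan--Arov--Krein theorem.
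\end{abstract}

\bigskip

\textbf{Key Words:} recurrent neural network, reservoir computing, dimension reduction, canonical realization, Hankel singular values, nonlinear model reduction, fading memory, echo state property.

\section{Introduction}

A recurrent network compresses the whole past of its input into a state, and the dimension of that state measures the memory that it uses. This dimension is often very large, particularly in {\bfi reservoir computing} \cite{Jaeger}. It is therefore natural to ask for the smallest dimension in which the behavior of a given network, or of any {\bfi fading memory filter} \cite{BC}, can be reproduced.

Grigoryeva and Ortega \cite{GO} answered the exact version of this question at the level of sets. They showed that every input forgetting filter with semi-infinite inputs has a unique {\bfi canonical realization}, whose states are the classes of pasts that no future input can tell apart. They also pointed out that, in the nonlinear case, even the dimension of that state space is hard to determine. Their formulation of the dimension reduction problem allows for almost equivalent systems too, but canonicalization does not reach those: it keeps a state variable however weak its effect on the output is.

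For linear filters the approximate problem has a classical solution. The Adamyan--Arov--Krein theorem \cite{AAK} identifies the optimal error in dimension $n$, measured in the Hankel norm, with the $(n+1)$st {\bfi Hankel singular value}. The same numbers control balanced truncation \cite{Glover,SR} and the relevant Kolmogorov widths \cite{UG}. Their virtue is that they are defined without reference to any reduced model, and yet they tell whether one exists.

Much work has gone into nonlinear versions of this theory. Balancing has been extended using energy functions \cite{Scherpen}, empirical Gramians \cite{LMG}, and derivatives of nonlinear Hankel operators \cite{FS,KS}. Error bounds are available when suitable generalized Gramians exist \cite{BWSN}, but they do not compare the reduced model with the best possible one. Rank conditions for exact realizability go back to \cite{Sontag,Jak}; see \cite{Emerson} for a recent use of the derivative of the past-to-future map as an obstruction, and \cite{PORD,DOPR} for state-affine realizations and their stability. In the machine learning literature, the cost of long memory has been studied for linear targets in \cite{LHEL,Song}. For nonlinear targets there are inverse theorems on the decay of memory \cite{WLL} and optimal rates over entire classes of filters \cite{PHB}. We are not aware of an earlier result that estimates, from both sides and in terms of singular values, the dimension needed by an individual nonlinear filter.

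The goal of this paper is {\it to obtain such estimates for analytic filters}. We differentiate the canonical state of \cite{GO} with respect to the past inputs, and call the resulting numbers $\sigma_1\ge\sigma_2\ge\cdots$ the {\bfi differential Hankel singular values}. Let $E_k$ be the optimal uniform error among continuous state-space systems of dimension $k$. A Borsuk--Ulam argument in the manner of \cite{DHM} gives $E_n\ge c\sigma_{n+1}^2$ (Theorem \ref{lower}). The two main results go in the opposite direction:
\begin{itemize}
\item A {\bfi Reduction Theorem for arbitrary fading memory} (Theorem \ref{long}). If $\omega(T)$ bounds the influence of inputs older than $T$ steps and $d$ is the input dimension, then for all $n$, $q$, and $T$,
\[
E_{4nq+1}\le(2dTq)^{Cq}\,\sigma_{n+1}+Ce^{-cq}+\omega(T).
\]
The reduced system contains a periodic counter, so it does not have the echo state property, but all its solutions are accurate. When $\omega$ decays at least polynomially, it follows that a dimension polylogarithmic in $1/\epsilon$ suffices exactly when $\sigma_n$ has stretched exponential decay.
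\item A {\bfi Reduction Theorem with the echo state property} (Theorem \ref{short}). If $\omega$ decays exponentially, as it does for contractive networks, then $\sigma_{n+1}\le\epsilon^{C\log\log(1/\epsilon)}$ yields a time-invariant system with the echo state property, error at most $\epsilon$, and dimension $O(n(\log\log(1/\epsilon))^3)$. In this case the singular values and the optimal errors have the same order of decay, in the sense of Corollary \ref{rates}.
\end{itemize}
The constants depend on the radius of analyticity and, in the second result, on $d$ and the decay of $\omega$. They do not otherwise depend on the size of a network that generates the filter. We count state variables only, and do not bound the cost of evaluating the reduced state map.

There are three difficulties. The hypothesis is infinitesimal, while the canonical state space may be singular and the $\sigma_n$ need not have a gap. The number of input variables is unbounded, which limits the use of quantitative Sard theorems \cite{Yomdin}. Finally, an encoder and a decoder that are accurate when used once may amplify errors when they are iterated. We deal with the first two by adapting the maximal volume principle of \cite{GT}, which produces a small cube of inputs where the singularities are absent. In Section \ref{sec long} we build a reduced model on that cube and extrapolate from scaled copies of the input, a device known from the measurement of Volterra kernels \cite{BTC}. In Section \ref{sec short} we leave the cube instead by means of an auxiliary polynomial that vanishes to high order, as in the method of multiplicities \cite{DKSS}. This gives an encoder whose distortion is small enough to be absorbed by the contraction of the dynamics. Its construction combines random projections with Kirszbraun's theorem, following an idea of \cite{CDPW}. Section \ref{sec setup} contains the definitions, Section \ref{sec main} the statements, and Section \ref{sec concl} the questions that remain open.

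\section{Canonical states and their singular values}
\label{sec setup}

The {\bfi input space} is $\Z=[-1,1]^d$. A causal and time-invariant filter with scalar outputs is identified with its functional $H:\Z^{\mathbb{Z}_-}\longrightarrow\R$. We write $\Z^*$ for the set of finite words, including the empty one, and $|v|$ for the length of a word. Juxtaposition denotes concatenation, and $\0$ is the semi-infinite zero input. The {\bfi memory modulus} of $H$ is the non-increasing function
\[
\omega(T):=\sup\left\{|H(uv)-H(u'v)|\ \middle|\ u,u'\in\Z^{\mathbb{Z}_-},\ v\in\Z^T\right\}.
\]

\paragraph{Analytic filters.} We fix $a\in(0,1]$. Unless otherwise stated, $C$ and $c$ are positive constants that depend only on $a$ and may change from line to line. Given a cube $Q=[-1,1]^m$, let $Q_a\subset\mathbb{C}^m$ be the set of points whose coordinates are all at distance less than $a$ from $[-1,1]$.

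\begin{definition}
A real analytic map $f$ from $Q$ to a real Banach space $Y$ is {\bf $a$-analytic} when, for each $\ell$ in the unit ball of $Y^*$, the function $\ell\circ f$ extends holomorphically to $Q_a$ with modulus at most one.

The functional $H$ is an {\bf analytic fading memory functional} when $\omega(T)\to0$ and the function $w\mapsto H(\0w)$ is $a$-analytic on $\Z^t=[-1,1]^{dt}$ for every $t$. It is a {\bf Volterra polynomial} of degree less than $q$ when, in addition, all these functions are polynomials of degree less than $q$.
\end{definition}

\begin{example}
\normalfont
Consider the leaky echo state network
\[
x_t=(1-\eta)x_{t-1}+\eta\tanh(Ax_{t-1}+Bz_t+b),\qquad y_t=Wx_t,
\]
where $0<\eta\le1$ and the operator norms for the supremum norms satisfy $\|A\|\le\theta<1$, $\|B\|\le1$, and $\|W\|\le1$. Choose $s\in(0,\pi/4]$ with $a:=s-\theta\tan s>0$. When $|{\rm Im}\,\zeta|\le s$ one has $|\tanh\zeta|\le1$ and $|{\rm Im}\tanh\zeta|\le\tan s$. Hence complex inputs within distance $a$ of $\Z$ preserve the set $\{\|x\|_\infty\le1,\ \|{\rm Im}\,x\|_\infty\le\tan s\}$. The functional of the network is therefore analytic with a radius independent of $\eta$ and of the number of neurons, and $\omega(T)\le2(1-\eta+\eta\theta)^T$.

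Any Volterra series $H(u)=\sum_\alpha c_\alpha u^\alpha$ with $\sum_\alpha|c_\alpha|(1+a)^{|\alpha|}\le1$ is another example. Here $\omega$ can decay arbitrarily slowly.
\end{example}

\paragraph{The canonical state.} Define
\[
\Gamma:\Z^{\mathbb{Z}_-}\longrightarrow\ell^\infty(\Z^*),\qquad\Gamma(u):=(H(uv))_{v\in\Z^*}.
\]
Two inputs have the same image exactly when they are Nerode equivalent, so the range of $\Gamma$ is the canonical state space of \cite{GO}. The entries of $\Gamma(uz)$ are among those of $\Gamma(u)$, and hence
\begin{equation}
\label{nonexp}
\|\Gamma(uz)-\Gamma(u'z)\|\le\|\Gamma(u)-\Gamma(u')\|\quad\mbox{for all }z\in\Z.
\end{equation}
If $H$ is analytic, then the maps $\Gamma_t(w):=\Gamma(\0w)$, $w\in\Z^t$, are $a$-analytic.

\begin{definition}
For an $a$-analytic map $f:Q\longrightarrow Y$ set
\[
\sigma_n(f):=\sup_{x\in Q}\ \sup_{\dim V=n}\ \min_{\xi\in V,\,\|\xi\|_\infty=1}\|Df(x)\xi\|,
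\]
where $V$ runs over the subspaces of $\R^m$, and $\sigma_n(f):=0$ if $n>m$. The {\bf differential Hankel singular values} of $H$ are the numbers $\sigma_n:=\sup_t\sigma_n(\Gamma_t)$.
\end{definition}

This is the max-min formula for singular values, written for supremum norms (the resulting quantities are also called Bernstein numbers). When $H$ is linear, the rows of $D\Gamma_t$ are the rows of its Hankel matrix, truncated to $t$ lags.

\paragraph{Approximating systems.} A {\bfi system of dimension $k$} consists of a set $\X\subset\R^k$ and continuous maps $F:\X\times\Z\longrightarrow\X$ and $h:\X\longrightarrow\R$, such that the equation
\[
x_t=F(x_{t-1},u_t),\qquad t\in\mathbb{Z}_-,
\]
has at least one solution for each $u\in\Z^{\mathbb{Z}_-}$. The system has the {\bfi echo state property (ESP)} when the solution is always unique. Its {\bfi error} is the supremum of $|h(x_0)-H(u)|$ over all inputs and {\it all} solutions; approximation without the ESP was already considered in \cite{GOuniv}. Let $E_k$ be the infimum of the errors of the systems of dimension $k$, and let $E_k^\esp$ be the infimum over those with the ESP. Both are non-increasing in $k$ and at most one. The {\bfi delay line}, which stores the last $T$ inputs, shows that
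\begin{equation}
\label{delay}
E_{dT}\le E_{dT}^\esp\le\omega(T).
\end{equation}

\paragraph{Functions of one variable.} Let $U\subset\mathbb{C}$ be the open $a/4$-neighborhood of $[0,1]$. If $x,x'\in Q$ and $\tau\in U$, then $x+\tau(x'-x)\in Q_{a/2}$. Analyticity will mostly be used along such segments, through the next lemma. This is why no constant depends on the number of variables.

\begin{lemma}
\label{onevar}
Let $q\ge1$ be an integer and let $0<r\le1$. The following statements hold for all holomorphic functions $\varphi$ on $U$ with $|\varphi|\le1$.
\begin{description}
\item[(i)] If $\tau_1,\ldots,\tau_q$ are the Chebyshev nodes of $[0,1]$, then $\max_{[0,1]}|\varphi'|\le Cq^3\max_i|\varphi(\tau_i)|+Ce^{-cq}$. In particular, if $|\varphi|\le s\le1$ on $[0,1]$, then $|\varphi'|\le Cs\log^3(e/s)$ there.
\item[(ii)] There are nodes $\tau_1,\ldots,\tau_q\in(0,r]$ and real weights $\alpha_i$, independent of $\varphi$, such that
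\[
\sum_i|\alpha_i|\le(Cq/r)^q\quad\mbox{and}\quad\Big|\varphi(1)-\sum_i\alpha_i\varphi(\tau_i)\Big|\le Ce^{-cq}.
\]
\item[(iii)] If $r\le c$, $0<L\le1/r$, and $|\varphi|\le r^L$ on $[0,r/2]$, then $|\varphi(1)|\le Ce^{-cL}$.
\end{description}
For the class of polynomials of degree less than $q$, parts {\bf (i)} and {\bf (ii)} hold without the term $Ce^{-cq}$.
\end{lemma}

\noindent\textbf{Proof.\ \ } The classical results used here can be found in \cite{Tref}.

{\bf (i)} By Bernstein's theorem there is a polynomial $p$ of degree less than $q$ with $|\varphi-p|+|\varphi'-p'|\le Ce^{-cq}$ on $[0,1]$. The Lebesgue constant of the nodes is at most $Cq$, and Markov's inequality gives $\max|p'|\le2q^2\max|p|$. This proves the first claim. For the second, take $q=\lceil C\log(e/s)\rceil$.

{\bf (ii)} Let $\chi$ map $U$ conformally onto the unit disc, with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, $\chi$ is real and increasing on $[0,1]$. Put $y=\chi(1)$ and $r'=\min\{\chi(r),(1-y)/2\}\ge cr$. Take $\tau_i=\chi^{-1}(ir'/q)$, and let the $\alpha_i$ be the values at $y$ of the Lagrange polynomials of the points $ir'/q$. Then $\sum_i|\alpha_i|\le(q/r')^q$. Hermite's integral formula for $\varphi\circ\chi^{-1}$ bounds the error by $(1-y)^{-1}(y/(1-r'))^q$, and $y/(1-r')\le2y/(1+y)<1$. For polynomials, interpolate $\varphi$ itself at the points $ir/q$.

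{\bf (iii)} We may assume that $L\ge3$. Apply {\bf (ii)} with $r/2$ and $q=\lfloor L/3\rfloor$, and note that $(2Cq/r)^qr^L\le(2Cr)^q\le e^{-q}$. \quad $\blacktriangledown$

\section{Dimension Reduction Theorems}
\label{sec main}

We begin with the obstruction, and then state the two results that show to what extent it is the only one.

\begin{theorem}[Lower bounds]
\label{lower}
Let $H$ be an analytic fading memory functional. For all integers $k,q\ge1$,
\[
\sigma_{k+1}\le C\sqrt{E_k}\qquad\mbox{and}\qquad\sigma_{kq+1}\le Cq^3E_k+Ce^{-cq}.
\]
The last term can be omitted if $H$ is a Volterra polynomial of degree less than $q$.
\end{theorem}

\noindent\textbf{Proof.\ \ } Take a system of dimension $k$ with error at most $\epsilon$, and fix a solution for the zero input. Let $s(w)$ be the state obtained by continuing that solution with the word $w$. This gives a solution for the input $\0w$. Consequently, for $w,w'\in\Z^t$,
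\begin{equation}
\label{fibers}
s(w)=s(w')\quad\Longrightarrow\quad\|\Gamma_t(w)-\Gamma_t(w')\|\le2\epsilon.
\end{equation}
Fix $w\in\Z^t$, a subspace $V\subset\R^{dt}$ of dimension $kq+1$, and $\tau_1,\ldots,\tau_q\in[0,1]$. For $\xi\in V$ with $\|\xi\|_\infty=1$ set $w^\pm(\tau)=(1-\tau)w\pm\tau\xi$. The map
\[
\xi\longmapsto\big(s(w^+(\tau_i))-s(w^-(\tau_i))\big)_{i\le q}\in\R^{kq}
\]
is continuous and odd, so it has a zero by the Borsuk--Ulam theorem. For that $\xi$ and any $v\in\Z^*$, the function
\[
\varphi(\tau)=\tfrac12\big(H(\0w^+(\tau)v)-H(\0w^-(\tau)v)\big)
\]
is bounded by one on $U$, vanishes at zero, and satisfies $|\varphi(\tau_i)|\le\epsilon$. Moreover, $\varphi'(0)$ is the $v$-entry of $D\Gamma_t(w)\x\!$, where $\x\!:=\xi$. The second inequality now follows from Lemma \ref{onevar}{\bf (i)}. With a single node $\tau\in(0,1]$, Taylor's formula gives $|\varphi'(0)|\le\epsilon/\tau+C\tau$, and optimizing over $\tau$ yields the first one. \quad $\blacksquare$

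\begin{theorem}[Reduction for arbitrary fading memory]
\label{long}
Let $H$ be an analytic fading memory functional. For all integers $n,q,T\ge1$,
\begin{equation}
\label{long bound}
E_{4nq+1}\le(2dTq)^{Cq}\,\sigma_{n+1}+Ce^{-cq}+\omega(T).
\end{equation}
The middle term can be omitted if $H$ is a Volterra polynomial of degree less than $q$. The bound is achieved by a system that includes a counter modulo $2T$. Once the phase of the counter is prescribed, its solution is unique and its state depends only on the last $2T$ inputs.
\end{theorem}

\begin{theorem}[Reduction with the echo state property]
\label{short}
Let $H$ be an analytic fading memory functional with $\omega(T)\le A\rho^T$ for all $T\ge0$, where $0<\rho<1$. There is a constant $C=C(a,d,A,\rho)$ such that, for all $n\ge1$ and $0<\epsilon\le e^{-e}$,
\[
\sigma_{n+1}\le\epsilon^{C\log\log(1/\epsilon)}\quad\Longrightarrow\quad E_k^\esp\le\epsilon\quad\mbox{for some}\quad k\le Cn\big(\log\log(1/\epsilon)\big)^3.
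\]
The approximating system can be taken to have the whole of $\R^k$ as its state space.
\end{theorem}

For comparison, the delay line uses a dimension of order $\log(1/\epsilon)$ under the same assumption on $\omega$.

To express the theorems in terms of rates, say that a non-negative null sequence $(s_n)$ {\bfi has rate} $\beta>0$ when $s_n\le B\exp(-n^\beta/B)$ for some $B$ and all $n$. Its {\bfi order of decay} is $\liminf_n\log\log(1/s_n)/\log n$, with $\log\log(1/0)=\infty$.

\begin{corollary}
\label{rates}
Let $H$ be an analytic fading memory functional.
\begin{description}
\item[(i)] If $\omega$ decays exponentially, then $(\sigma_n)$, $(E_n)$, and $(E_n^\esp)$ have the same order of decay.
\item[(ii)] Suppose that $\omega(T)=O(T^{-b})$ for some $b>0$. If $(E_n)$ has rate $\beta$, then so does $(\sigma_n)$. If $(\sigma_n)$ has rate $\beta$, then $(E_n)$ has rate $\beta/(\beta+2)$.
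\item[(iii)] If $\omega$ is as in {\bf (ii)} and $H$ is a Volterra polynomial, then $(E_n)$ has rate $\beta$ if and only if $(\sigma_n)$ does.
\end{description}
\end{corollary}

\noindent\textbf{Proof.\ \ } The inequalities $E_n^\esp\ge E_n\ge c\sigma_{n+1}^2$ give one direction of each statement. In the rest of this proof the constants may depend on $H$ and $\beta$.

For {\bf (i)}, note that all three orders are at least one by \eqref{delay}. If $\sigma_{n+1}\le\exp(-n^\beta)$ for large $n$, then Theorem \ref{short} applies with $\epsilon=\exp(-cn^\beta/\log n)$ and gives $k\le Cn\log^3n$. So the order of $(E_n^\esp)$ is at least $\beta$.

For {\bf (ii)}, take $q=\lceil cn^{\beta/2}\rceil$, with $c$ small, and $T=\lceil e^q\rceil$ in \eqref{long bound}. The error is then exponentially small in $n^{\beta/2}$ and the dimension is $O(n^{1+\beta/2})$. For {\bf (iii)}, keep $q$ fixed and take $T=\lceil\exp(cn^\beta)\rceil$. \quad $\blacksquare$

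\begin{remark}
\normalfont
The proof of Theorem \ref{lower} uses only the existence of continuous maps $s:\Z^t\longrightarrow\R^k$ that satisfy \eqref{fibers}. It therefore applies to encoders that read the entire past at once. Under the hypotheses of Corollary \ref{rates}{\bf (ii)}, if polylogarithmically many continuous features of the past determine all future outputs up to $\epsilon$, then a recurrent system with a counter needs only polylogarithmically many state variables too.
\end{remark}

The next example shows that the upper bounds cannot be made independent of the length of the memory, even for quadratic filters.

\begin{example}
\normalfont
For an integer $p\ge2$ and $0<\eta<1$, let $d=a=1$ and
\[
H(u)=\frac\eta4\sum_{j\ge0}(1-\eta)^ju_{-j}u_{-j-p}.
\]
As a function of $u$, the value $H(uv)$ is the sum of $(1-\eta)^{|v|}H(u)$, a constant, and at most $p$ linear terms with coefficients bounded by $\eta/4$. Every plane contains a direction annihilated by $DH(u)$, so $\sigma_2\le p\eta/4$.

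Now take a system of dimension less than $p$. From any state, the Borsuk--Ulam theorem provides a word $\xi\in\Z^p$ with $\|\xi\|_\infty=1$ such that $\xi$ and $-\xi$ lead to the same state. Follow both words by the word of signs of $\xi$ and by $p$ zeros, and repeat. After $N$ repetitions we have two inputs with a common state whose values of $H$ differ by at least $\frac\eta2\sum_{i=1}^N(1-\eta)^{3pi}$. Hence $\liminf_{\eta\to0}E_{p-1}\ge1/(12p)$, although $\sigma_2\to0$.
\end{example}

\section{Reduction around a reference input}
\label{sec long}

The following lemma is used in the proofs of both reduction theorems. It finds a cube of inputs on which the nearly unobservable directions vary in a Lipschitz manner, simultaneously for several maps. The size of the cube depends only logarithmically on the singular value, and no gap is assumed.

\begin{lemma}
\label{maxvol}
Let $n,S\ge1$ and $0<\delta\le1/e$. Let $f_1,\ldots,f_S$ be $a$-analytic maps on $Q=[-1,1]^m$ with $\sigma_{n+1}(f_t)\le\delta$. Put
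\[
\kappa=(n+1)^2\delta,\qquad\Lambda=C\big(nS\log(n/\delta)\big)^3,
\]
with $C\ge2$ large enough. There is a cube $Q'=x^\circ+\Lambda^{-1}Q\subset Q$ and, for each $t$, there are vectors $\xi_{t,1},\ldots,\xi_{t,j_t}\in Q$, with $0\le j_t\le n$, and linear projections
\[
P_t(x)y=y-\sum_bc_{t,b}(x,y)\,\xi_{t,b},\qquad x\in Q',\ y\in\R^m,
\]
such that, for all $x,x'\in Q'$,
\begin{gather}
|c_{t,b}(x,y)|\le2\|y\|_\infty,\qquad|c_{t,b}(x,y)-c_{t,b}(x',y)|\le\Lambda\|x-x'\|_\infty\|y\|_\infty,\label{coeff}\\
\|Df_t(x)P_t(x)y\|\le2\kappa\|y\|_\infty.\label{almost kernel}
\end{gather}
The vectors $\xi_{t,b}$ vanish in the coordinates on which $f_t$ does not depend. If the $f_t$ are polynomials of degree less than $q$, then any $\delta>0$ is allowed and one can take $\Lambda=C(nSq)^3$.
\end{lemma}

\noindent\textbf{Proof.\ \ } A {\bfi weighted minor} of $f_t$ of order $j\in\{0,\ldots,n+1\}$ is a function
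\[
x\longmapsto\kappa^{-j}\det\big(\ell_iDf_t(x)\xi_b\big)_{i,b\le j},\qquad\|\ell_i\|\le1,\quad\xi_b\in Q.
\]
The minor of order zero is the constant one. A minor does not change if we set to zero the coordinates of the $\xi_b$ on which $f_t$ does not depend. We proceed in three steps.

\begin{description}
\item[(i)] {\bf Minors of order $n+1$ are dominated by those of order $n$.} Fix $x\in Q$, and let $W$ be the supremum of the moduli at $x$ of the weighted minors of order $n$. Suppose that $G=(\ell_iDf_t(x)\xi_b)_{i,b\le n+1}$ is invertible. The entries of $G^{-1}$ are bounded by $\kappa^nW/|\det G|$. Hence, for $\xi=\sum_bs_b\xi_b$,
\[
\|\xi\|_\infty\le\|s\|_1\le\frac{(n+1)^2\kappa^nW}{|\det G|}\|Gs\|_\infty\le\frac{(n+1)^2\kappa^nW}{|\det G|}\|Df_t(x)\xi\|.
\]
The $\xi_b$ are independent and $\sigma_{n+1}(f_t)\le\delta$, so $\kappa^{-n-1}|\det G|\le W$.

\item[(ii)] {\bf Choice of the cube.} Consider the products $N=N_1\cdots N_S$, where $N_t$ is a weighted minor of $f_t$. Let $\Theta\ge1$ be the supremum of $|N(x)|$ over all these products and all $x\in Q$. By Cauchy's estimates, every $N$ is bounded on $Q_{a/2}$ by $B=(2(n+1)/(a\delta))^{(n+1)S}$. Lemma \ref{onevar}{\bf (i)}, applied to $N/B$ along segments, gives
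\[
|DN(x)(x'-x)|\le C\Theta\log^3(eB),\qquad x,x'\in Q.
\]
Subtracting the case $x'=0$ shows that every $N$ is $\Theta\Lambda/8$-Lipschitz on $Q$ for the supremum norm. In the polynomial case this follows from Markov's inequality, since $\deg N\le(n+1)Sq$.

By {\bf (i)}, there are a product $\Delta=\Delta_1\cdots\Delta_S$ of minors of orders $j_t\le n$ and a point $x^*\in Q$ with $|\Delta(x^*)|\ge3\Theta/4$. Set $x^\circ=(1-\Lambda^{-1})x^*$. Then $Q'\subset Q$, and $|\Delta|\ge\Theta/2$ on $Q'$. Every quotient $N/\Delta$ is therefore bounded by $2$ and $\Lambda$-Lipschitz on $Q'$. Taking for $N$ a product that differs from $\Delta$ in one factor, we conclude that {\it the same is true of $N_t/\Delta_t$, for every weighted minor $N_t$ of $f_t$}.

\item[(iii)] {\bf The projections.} Let $\ell_{t,i}$ and $\xi_{t,b}$ be the functionals and vectors that define $\Delta_t$. Let $P_t(x)$ be the projection onto $\bigcap_i\ker\ell_{t,i}Df_t(x)$ along the span of the $\xi_{t,b}$. For $y\in Q$, Cramer's rule writes $c_{t,b}(\cdot,y)$ in the form $N_t/\Delta_t$, which proves \eqref{coeff}.

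Finally, let $N_t$ be the minor of order $j_t+1$ obtained by adding to $\Delta_t$ a functional $\ell$ of norm at most one and the vector $y$. Column operations give $\ell Df_t(x)P_t(x)y=\kappa N_t(x)/\Delta_t(x)$, which proves \eqref{almost kernel}. \quad $\blacktriangledown$
\end{description}

The reduced model in the next proof stores a substitute for the past input. After each step it moves that substitute along nearly unobservable directions into a subspace of small dimension. To first order this motion is an orthogonal projection, which keeps the substitute inside $Q'$.

\medskip

\noindent\textbf{Proof of Theorem \ref{long}.\ \ } By \eqref{delay} we may assume that $n<dT$. We first treat the general analytic case. There we may also assume that $\sigma_{n+1}\le1/e$, because otherwise the zero readout satisfies \eqref{long bound}. Put
\[
S=2T,\qquad m=dS,\qquad N=2dTq,\qquad\delta=\max\{\sigma_{n+1},e^{-N^2}\}.
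\]
We regard $\R^{dt}$ as the span of the first $dt$ coordinates of $\R^m$, and apply Lemma \ref{maxvol} to the maps $f_t(x)=\Gamma_t(x_1\cdots x_t)$, $x\in\Z^S$, $1\le t\le S$. By \eqref{coeff}, the map $x\mapsto P_t(x)$ is Lipschitz for the Euclidean norms with constant $\Lambda_1=n\sqrt m\Lambda$. Each $P_t(x)$ preserves $\R^{dt}$.

\begin{description}
\item[(i)] {\bf One compression step.} Let $\mathcal K_t=P_t(x^\circ)\R^{dt}$. Let $\mathcal S_t$ be the sum of the orthogonal complement of $\mathcal K_t$ in $\R^{dt}$ and the span of the $\xi_{t,b}$, so that $\dim\mathcal S_t\le2n$. Given $y\in\R^{dt}$ with $\|y\|_2\le1/(4\Lambda_1)$, let $\bar y$ be its orthogonal projection onto $\mathcal K_t$, and solve
\[
\gamma'(\tau)=-P_t(x^\circ+\gamma(\tau))\,\bar y,\qquad\gamma(0)=y.
\]
Since $P_t(x^\circ)\bar y=\bar y$, we have
\[
\gamma(\tau)=y-\tau\bar y-\int_0^\tau\big(P_t(x^\circ+\gamma(s))-P_t(x^\circ)\big)\bar y\,ds.
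\]
Here $\|y-\tau\bar y\|_2\le\|y\|_2$ for $\tau\in[0,1]$. The integral lies in the span of the $\xi_{t,b}$, and its norm is at most $2\Lambda_1\|y\|_2^2\le\|y\|_2/2$ for as long as $\|\gamma\|_2\le2\|y\|_2$. So the solution exists on $[0,1]$, with $x^\circ+\gamma$ in $Q'$. The map $p_t(y):=\gamma(1)$ is continuous and takes values in $\mathcal S_t$. Using \eqref{almost kernel}, we get
\begin{equation}
\label{step}
\|p_t(y)\|_2\le\|y\|_2+2\Lambda_1\|y\|_2^2,\qquad\|f_t(x^\circ+p_t(y))-f_t(x^\circ+y)\|\le2\kappa\|y\|_2.
\end{equation}

\item[(ii)] {\bf A model near $x^\circ$.} Put $b=1/(8\Lambda_1S^2)$ and consider an input $x^\circ+\zeta$ whose letters satisfy $\|\zeta_t\|_2\le b$. Let $y_0$ be the empty word and define
\begin{equation}
\label{local model}
y_t=p_t(y_{t-1}\zeta_t)\in\mathcal S_t,\qquad1\le t\le S.
\end{equation}
By induction, $\|y_t\|_2\le2tb$. Indeed, the argument of $p_t$ has norm at most $(2t-1)b\le2Sb\le1/(4\Lambda_1)$, and the quadratic term in \eqref{step} is at most $b$. By \eqref{nonexp}, the errors made at different steps at worst add up, so
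\[
\|f_t(x^\circ+y_t)-f_t(x^\circ+\zeta)\|\le4\kappa S^2b=\frac{\kappa}{2\Lambda_1}\le\delta.
\]
The entry of $f_t(x^\circ+y_t)$ at the empty word is thus a continuous readout of $y_t$ that has error at most $\delta$.

\item[(iii)] {\bf Arbitrary inputs.} Let $r=b/(2\sqrt d)$, and take the nodes and weights of Lemma \ref{onevar}{\bf (ii)}. Given $w\in\Z^S$, run $q$ copies of \eqref{local model}, the $i$th one with $\zeta=\tau_i(w-x^\circ)$. Combine their readouts with the weights $\alpha_i$. Apply the lemma to the entry at the empty word of $f_t(x^\circ+\tau(w-x^\circ))$. It shows that the combined readout at time $t$ differs from $H(\0w_1\cdots w_t)$ by at most
\[
(Cq/r)^q\delta+Ce^{-cq}\le N^{Cq}\big(\sigma_{n+1}+e^{-N^2}\big)+Ce^{-cq}\le N^{Cq}\sigma_{n+1}+Ce^{-cq}.
\]
We used that $1/r\le N^C$, which holds because $n\le N$ and $\log(1/\delta)\le N^2$, and that $N^2\ge Nq$. In the polynomial case, take instead any positive $\delta\ge\sigma_{n+1}$. Again $1/r\le N^C$, and now there is no extrapolation error. If $\sigma_{n+1}=0$, let $\delta$ tend to zero.

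\item[(iv)] {\bf Semi-infinite inputs.} The $q$ copies form a bank with at most $2nq$ state variables. Use two banks and a counter modulo $2T$. The counter restarts each bank every $2T$ steps, with an offset of $T$ between them, and selects the maps that correspond to the age of each bank. Read the output from the bank whose age exceeds $T$. Replacing the inputs before its last restart by zeros changes $H$ by at most $\omega(T)$. Finally, extend the maps $p_t$ and the readouts to all arguments by composing them with radial projections. This defines a system on $\{1,\ldots,2T\}\times\R^{4nq}\subset\R^{4nq+1}$ with the required properties. \quad $\blacksquare$
\end{description}

\section{Reduction with the echo state property}
\label{sec short}

The extrapolation above multiplies the dimension by $q$, which is of order $\log(1/\epsilon)$, and the reference input makes a counter necessary. We now avoid both for exponentially fading memory. The main tool is a statement about analytic maps in any number of variables.

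\begin{proposition}
\label{encoder}
There is a constant $C_0=C_0(a)$ with the following property. Let $n\ge1$ and $D\ge2$ be integers, and let $f:Q\longrightarrow Y$ be $a$-analytic with $\sigma_{n+1}(f)\le(nD)^{-C_0D}$. Then:
\begin{description}
\item[(i)] The set $f(Q)$ lies within $Ce^{-cD}$ of a subspace of $Y$ of dimension at most $\binom{n+D}{n}$.
\item[(ii)] If $Y$ is a Euclidean space of dimension $M$, then there are $k\le Cn\log D$ and $(nD)^C$-Lipschitz maps $\Phi:Y\longrightarrow\R^k$ and $\Psi:\R^k\longrightarrow Y$, with $\Phi$ bounded, such that
\[
\|\Psi(\Phi(y))-y\|\le(nD)^CMe^{-cD}\quad\mbox{for all }y\in f(Q).
\]
\end{description}
\end{proposition}

The proof needs three lemmas. In the first two, $f$, $n$, and $D$ are as in the proposition, $C_0$ is sufficiently large, and $r:=(nD)^{-C_0}$.

\begin{lemma}
\label{local algebraic}
There are a cube $x^\circ+rQ\subset Q$ and a polynomial map $p:\R^n\longrightarrow Y$ of degree at most $D$ such that $f(x^\circ+rQ)$ lies within $r^{D/2}$ of $p(\R^n)$.
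\end{lemma}

\noindent\textbf{Proof.\ \ } Apply Lemma \ref{maxvol} with $S=1$ and $\delta=r^D$, and drop the index $t$. We have $\Lambda\le CC_0^3(nD)^6$. For large $C_0$, it follows that $(2n+1)r<\Lambda^{-1}$, that $2nr/a\le\sqrt r/2$, and that $2\kappa r\le r^{D/2}/2$.

Given $y\in rQ$, solve $x'=-P(x)y$ with $x(0)=x^\circ+y$. By \eqref{coeff},
\[
x(\tau)=x^\circ+(1-\tau)y+\sum_bs_b(\tau)\xi_b,\qquad|s_b(\tau)|\le2r,
\]
so the solution stays in $Q'$ for $\tau\in[0,1]$. By \eqref{almost kernel}, $\|f(x(1))-f(x(0))\|\le2\kappa r$.

Let $p$ be the Taylor polynomial of degree $D$ of $s\mapsto f(x^\circ+\sum_bs_b\xi_b)$ at zero. By Cauchy's estimates, the homogeneous term of degree $i$ of this map has norm at most $(\|s\|_1/a)^i$. Since $\|s(1)\|_1\le2nr$, we get
\[
\|f(x(1))-p(s(1))\|\le\sum_{i>D}(\sqrt r/2)^i\le r^{D/2}/2.\quad\blacktriangledown
\]

A {\bfi form} is a real homogeneous polynomial $R$ on a Euclidean space, and $\|R\|$ is its maximum modulus on the unit sphere. If $R$ has degree $\nu$, the polarization inequality bounds the norm of the associated symmetric multilinear form $\check R$ by $e^\nu\|R\|$.

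\begin{lemma}
\label{auxiliary}
Put $j=\lceil2\log_2D\rceil+8$, $k=2nj$, and $\nu=3k$. There is a number $\eta=Ce^{-cD}$ with the following property. For every linear map $G:Y\longrightarrow\R^{k+1}$ there is a form $R$ of degree $\nu$ with $\|R\|=1$ and
\[
\big|R\big(G(f(x)-f(x'))\big)\big|\le(\|G\|\eta)^\nu\quad\mbox{for all }x,x'\in Q.
\]
\end{lemma}

\noindent\textbf{Proof.\ \ } We may assume that $\|G\|=1$. Let
\[
\mathcal V=\{G(p(s)-p(s'))\mid s,s'\in\R^n\}.
\]
We require all the derivatives of $R$ of order $k$ to vanish on $\mathcal V$. There are $\binom{2k}k$ of them, and each gives a polynomial of degree at most $2kD$ in the $2n$ variables $(s,s')$. The number of coefficients of such a polynomial is
\[
\binom{2n+2kD}{2n}\le\big(e(1+2jD)\big)^{2n}<2^{2nj}=2^k,
\]
because $2^j=2^{j/2}2^{j/2}\ge16Dj$. The forms of degree $3k$ in $k+1$ variables make up a space of dimension $\binom{4k}k\ge2^k\binom{2k}k$. Hence there is a solution with $\|R\|=1$. By Euler's identity, its derivatives of order less than $k$ vanish on $\mathcal V$ as well.

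Suppose first that $x,x'\in x^\circ+rQ$, and let $y=G(f(x)-f(x'))$. By Lemma \ref{local algebraic} there is $z\in\mathcal V$ with $\|y-z\|\le2r^{D/2}\le1$, and then $\|z\|\le3$. Expanding $R$ at $z$ gives
\[
|R(y)|\le\sum_{i>k}\binom\nu i\big|\check R(z^{\nu-i},(y-z)^i)\big|\le(4e)^\nu(2r^{D/2})^k\le(8e)^\nu r^{kD/2}.
\]
For arbitrary $x,x'\in Q$, define
\[
\varphi(\tau)=(8e)^{-\nu}R\Big(G\big(f(x^\circ+\tau(x-x^\circ))-f(x^\circ+\tau(x'-x^\circ))\big)\Big).
\]
For $\tau\in U$, the real and imaginary parts of the argument of $R$ have norm at most $2$, so $|\varphi|\le1$ by polarization. We have just seen that $|\varphi|\le r^{kD/2}$ on $[0,r/2]$. As $kD/2\le1/r$, Lemma \ref{onevar}{\bf (iii)} yields $|\varphi(1)|\le Ce^{-ckD}$. Since $\nu=3k$, this is the claim. \quad $\blacktriangledown$

\medskip

The point of the high order of vanishing is that the estimate in Lemma \ref{auxiliary} survives taking $\nu$th roots. The last lemma says that a form is not small near a random direction. Related anticoncentration estimates appear in \cite{Kane}.

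\begin{lemma}
\label{direction}
Let $R$ be a form of degree $\nu\ge1$ on $\R^N$ with $\|R\|=1$. Let $K=(2\nu N)^C$, where $C$ is a suitable absolute constant. With probability at least $0.99$, a uniformly distributed unit vector $\theta$ satisfies
\[
|R(y)|\ge K^{-\nu}\quad\mbox{whenever}\quad\|y-\theta\|\le1/K.
\]
\end{lemma}

\noindent\textbf{Proof.\ \ } Let $g$ be a standard Gaussian vector and fix $\xi\ne0$. Conditionally on the component of $g$ orthogonal to $\xi$, the complex roots of $\tau\mapsto R(g+\tau\xi)$ are $(s_i-s)/\|\xi\|$. Here $s$ is standard normal and there are at most $\nu$ fixed numbers $s_i$. Therefore
\begin{equation}
\label{roots}
\mathbb P\big(R(g+\tau\xi)=0\mbox{ for some complex }|\tau|\le b\big)\le\nu b\|\xi\|.
\end{equation}
If $\xi$ is a unit vector with $|R(\xi)|=1$, this polynomial in $\tau$ is monic up to sign, and hence
\begin{equation}
\label{small ball}
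\mathbb P\big(|R(g)|\le b^\nu\big)\le\nu b.
\end{equation}

Write $R(g+y)=R(g)+\sum_{i=1}^\nu R_i(y)$, where $R_i$ is a form of degree $i$. Put $B=1200\nu^3\sqrt N$, and call $g$ bad when $\|R_i\|>B^i|R(g)|>0$ for some $i$. Fix a bad $g$ and let $\xi$ be an independent standard Gaussian vector. By \eqref{small ball} for $R_i/\|R_i\|$, with probability at least $1/2$ we have $|R_i(\xi)|\ge(B/2\nu)^i|R(g)|$. Up to sign, $R_i(\xi)/R(g)$ is the $i$th elementary symmetric function of the reciprocals of the roots. So in that event some root has modulus at most $2\nu^2/B$. Integrating \eqref{roots} over $\xi$ gives
\[
\mathbb P(g\mbox{ is bad})\le4\nu^3\sqrt N/B=1/300.
\]

Hence, with probability at least $0.99$, the vector $g$ is not bad, $|R(g)|\ge(300\nu)^{-\nu}$, and $\|g\|\le20\sqrt N$. For such $g$ we have $|R(g+y)|\ge|R(g)|/2$ whenever $\|y\|\le1/(3B)$. The claim for $\theta=g/\|g\|$ follows by homogeneity. \quad $\blacktriangledown$

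\medskip

\noindent\textbf{Proof of Proposition \ref{encoder}.\ \ (i)} Let $\mathcal W$ be the span of the coefficients of $p$. If $\ell$ has norm at most one and annihilates $\mathcal W$, then $|\ell\circ f|\le r^{D/2}$ on $x^\circ+rQ$. Lemma \ref{onevar}{\bf (iii)}, applied along the segments that start at $x^\circ$, gives $|\ell\circ f|\le Ce^{-cD}$ on $Q$. The Hahn--Banach theorem concludes the proof.

\medskip

\noindent{\bf (ii)} Take $k$, $\nu$, and $\eta$ from Lemma \ref{auxiliary}, and $K$ from Lemma \ref{direction} with $N=k+1$. Then $K\le(nD)^C$. Put $X=f(Q)$. We may assume that $M\ge k+1$, since otherwise $\Phi$ can be taken isometric on $X$.

For a linear map $G:Y\longrightarrow\R^{k+1}$ and a unit vector $\theta$, consider the property
\begin{equation}
\label{cone}
|\langle Gy,\theta\rangle|\le K\big(\|Gy-\langle Gy,\theta\rangle\theta\|+\|G\|\eta\big)\quad\mbox{for all }y\in X-X.
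\end{equation}
It holds whenever $\theta$ satisfies the conclusion of Lemma \ref{direction} for the form $R$ associated with $G$. Indeed, let $s=\langle Gy,\theta\rangle$. If $|s|>K\|Gy-s\theta\|$, then $Gy/s$ is within $1/K$ of $\theta$, and so
\[
|s|^\nu K^{-\nu}\le|R(Gy)|\le(\|G\|\eta)^\nu.
\]
Thus, for each $G$, property \eqref{cone} holds for a proportion at least $0.99$ of the directions $\theta$.

Now let $G$ have independent standard Gaussian entries. Its law is invariant under rotations of $\R^{k+1}$, so the probability of \eqref{cone} does not depend on $\theta$. It is therefore at least $0.99$ for the first coordinate vector. Also, $\|G\|\le10M$ with probability at least $0.99$, by Markov's inequality for the squared Frobenius norm. Write $G_0$ for the first row of $G$ and $\pi:Y\longrightarrow\R^k$ for the remaining rows. With probability at least $0.98$,
\[
\|\pi\|\le10M\quad\mbox{and}\quad|G_0y|\le K(\|\pi y\|+10M\eta)\quad\mbox{for all }y\in X-X.
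\]
Call $\pi$ good when this event has conditional probability at least $1/2$ given $\pi$. This happens with probability at least $0.96$. For fixed $y$, the variable $G_0y$ is normal with standard deviation $\|y\|$ and is independent of $\pi$. Hence a good $\pi$ satisfies $\|\pi\|\le10M$ and
\begin{equation}
\label{injective}
\|y\|\le2K(\|\pi y\|+10M\eta)\quad\mbox{for all }y\in X-X.
\end{equation}

Let $X_0$ be a maximal subset of $X$ whose points are at mutual distances at least $40KM\eta$. If $\pi$ is good and $0\ne y\in X_0-X_0$, then \eqref{injective} gives
\[
\|\pi y\|\ge\|y\|/(4K)\ge10M\eta.
\]
As $\pi X_0$ lies in a ball of radius $10M$ in $\R^k$, a comparison of volumes shows that $\log\#X_0\le k\log(1+2/\eta)\le CkD$. By Gaussian concentration and a union bound, with probability at least $1/2$ we have $\|\pi y\|\le C\sqrt{kD}\|y\|$ for all $y\in X_0-X_0$. Fix a good $\pi$ with this additional property.

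By Kirszbraun's theorem, $\pi|_{X_0}$ and its inverse extend to maps $\Phi$ and $\Psi$ with Lipschitz constants $C\sqrt{kD}$ and $4K$. Composing $\Phi$ with the projection onto a ball that contains $\pi X_0$ makes it bounded. Finally, $\Psi\circ\Phi$ is the identity on $X_0$, and each point of $X$ is within $40KM\eta$ of $X_0$. This gives the stated estimate. \quad $\blacksquare$

\medskip

We can now build the reduced system. An encoder of distortion $K$ can be applied safely once every $O(\log K)$ steps of a contractive system. Interleaving that many copies of the resulting recurrence restores time invariance.

\medskip

\noindent\textbf{Proof of Theorem \ref{short}.\ \ } In this proof the constants may also depend on $d$, $A$, and $\rho$. We show that if $D\ge2$ and $\sigma_{n+1}\le D^{-CD}$, then there is a system with the ESP on a Euclidean space of dimension at most $Cn\log^3D$ whose error is at most $Ce^{-cD}$. The theorem follows on taking $D=\lceil C\log(1/\epsilon)\rceil$.

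Let $c_1\in(0,1]$ be a small constant, to be chosen at the end. If $n>c_1D$, the delay line of length $D$ has the required properties, after extending its readout to $\R^{dD}$. We therefore assume that $n\le c_1D$.

\begin{description}
\item[(i)] {\bf A contractive model of the canonical dynamics.} Put $\lambda=\sqrt\rho$ and $\mu=\sqrt\lambda$, and let $T\ge0$ be an integer to be chosen. Let $Y$ be the space of continuous functions on the words of length at most $T$, with the supremum norm. Define
\[
f(u)(v)=\lambda^{T-|v|}H(uv),\qquad
(F_zy)(v)=\begin{cases}\lambda\,y(zv),&|v|<T,\\ H(\0v),&|v|=T.\end{cases}
\]
Each $F_z$ is a $\lambda$-contraction of $Y$, the map $(y,z)\mapsto F_zy$ is continuous, and
\begin{equation}
\label{defect}
\|F_zf(u)-f(uz)\|\le\omega(T).
\end{equation}
For a word $w$, let $F_w$ be the composition of the maps $F_z$ along $w$.

For each $t$, the map $w\mapsto f(\0w)$ is $a$-analytic on $\Z^t$, and its $(n+1)$st singular value is at most $\sigma_{n+1}$. The constants in Proposition \ref{encoder} do not depend on $t$, and $\omega(t)\to0$. By taking $t$ large enough, we may thus use the conclusions of the proposition for all semi-infinite inputs. The same remark applies in step {\bf (iii)}.

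Put $M=\binom{n+D}n$. Take an Auerbach basis $(y_i)$ of the subspace in Proposition \ref{encoder}{\bf (i)}, and extend its dual basis to functionals $\ell_i$ of norm one on $Y$. Define $J:Y\longrightarrow\R^M$ and $J':\R^M\longrightarrow Y$ by $Jy=M^{-1/2}(\ell_iy)_i$ and $J's=M^{1/2}\sum_is_iy_i$, padding with zeros if necessary. Then $J'J$ is a projection onto that subspace, and
\begin{equation}
\label{linear stage}
\|J\|\le1,\qquad\|J'\|\le M,\qquad\|J'Jf(u)-f(u)\|\le CMe^{-cD}.
\end{equation}

\item[(ii)] {\bf A Euclidean contraction.} Let $l$ be the least positive integer with $M\mu^l\le1$. Since $M\le(D+1)^n$, we have $l\le Cn\log D$. Equip $Y'=(\R^M)^l$ with the Euclidean norm
\[
\|(x^0,\ldots,x^{l-1})\|^2=(1-\mu^2)\sum_i\mu^{2i}\|x^i\|^2.
\]
For $w\in\Z^l$ define
\[
\mathcal G_w(x^0,\ldots,x^{l-1})=(JF_wJ'x^{l-1},x^0,\ldots,x^{l-2}).
\]
The map $JF_wJ'$ has Lipschitz constant at most $M\lambda^l\le\mu^l$, so $\mathcal G_w$ is a $\mu$-contraction of $Y'$.

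Write $u_{\le t}$ for the input up to time $t$, and set $g(u)=(Jf(u_{\le-i}))_{0\le i<l}\in Y'$. If $w$ consists of the last $l$ letters of $u$, then \eqref{defect} and \eqref{linear stage} give
\begin{equation}
\label{defect two}
\|\mathcal G_wg(u_{\le-1})-g(u)\|\le\epsilon_1:=C(Me^{-cD}+\rho^T).
\end{equation}

\item[(iii)] {\bf The encoder.} For $t>l$, the map $w\mapsto g(\0w)$ is $a$-analytic on $\Z^t$. Put $n'=n+dl$. Any subspace of $\R^{dt}$ of dimension $n'+1$ contains a subspace of dimension $n+1$ whose elements vanish in the last $l$ letters. Every coordinate of $f(u_{\le-i})$, for $i\le l$, is an entry of $\Gamma(u_{\le-l})$ multiplied by a number in $(0,1]$. Hence the $(n'+1)$st singular value of $g$ is at most $\sigma_{n+1}$.

We have $n'\le Cn\log D$ and $n'D\le D^C$, so Proposition \ref{encoder}{\bf (ii)} applies with $n'$ in place of $n$. It provides $k\le Cn\log^2D$ and $K$-Lipschitz maps $\Phi:Y'\longrightarrow\R^k$ and $\Psi:\R^k\longrightarrow Y'$, with $K=D^C$ and $\Phi$ bounded, such that
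\begin{equation}
\label{nonlinear stage}
\|\Psi(\Phi(g(u)))-g(u)\|\le\epsilon_2:=D^CMe^{-cD}.
\end{equation}

\item[(iv)] {\bf The reduced system has the ESP.} Let $p$ be the least positive integer with $K^2\mu^p\le1/2$, so that $p\le C\log D$. Given an input $u$, let $\mathcal G^{(t)}$ be the composition of the $p$ maps $\mathcal G_w$ that correspond to the times $t-p+1,\ldots,t$. It depends only on the last $l+p$ inputs up to time $t$. Consider the recurrence
\begin{equation}
\label{reduced}
s_t=\Phi\big(\mathcal G^{(t)}(\Psi(s_{t-p}))\big),\qquad s_t\in\R^k.
\end{equation}
Its right-hand side is bounded and is a $1/2$-contraction in $s_{t-p}$. So every solution on $\mathbb Z_-$ is bounded, and there is exactly one by Banach's fixed point theorem.

Take as the state the vectors $s_t,\ldots,s_{t-p+1}$ together with the last $l+p$ inputs, and project the stored inputs onto $\Z$ before using them. This turns \eqref{reduced} into a continuous time-invariant system with the ESP on a Euclidean space of dimension
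\[
pk+d(l+p)\le Cn\log^3D.
\]

\item[(v)] {\bf The error.} Let $\mathcal E=\sup_t\|\Psi(s_t)-g(u_{\le t})\|$, which is finite. By \eqref{defect two} and \eqref{nonlinear stage},
\[
\mathcal E\le K^2\Big(\mu^p\mathcal E+\frac{\epsilon_1}{1-\mu}\Big)+\epsilon_2,\quad\mbox{and hence}\quad\mathcal E\le D^CM(e^{-cD}+\rho^T).
\]
Define the readout as $\lambda^{-T}$ times the value at the empty word of $J'x^0$, where $x^0$ is the first component of $\Psi(s_t)$. By \eqref{linear stage}, the error of the system is at most
\[
C\lambda^{-T}M(\mathcal E+e^{-cD})\le D^CM^2\big(\lambda^{-T}e^{-cD}+\lambda^T\big).
\]
None of the constants so far depends on $T$ or on $c_1$. Let $T$ be the largest integer with $\lambda^{-T}\le e^{cD/2}$. The error is then at most $D^CM^2e^{-cD/2}$. Finally, choose $c_1$ so small that $n\le c_1D$ implies $M\le(e(1+D/n))^n\le e^{cD/8}$. The error is at most $D^Ce^{-cD/4}\le Ce^{-cD/8}$, as required. \quad $\blacksquare$
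\end{description}

\section{Conclusions}
\label{sec concl}

The derivative of the canonical state of an analytic fading memory filter controls how far that filter can be compressed. Large singular values rule out every continuous system of small dimension (Theorem \ref{lower}). Sufficiently small ones produce reduced systems that are accurate for all inputs and all times (Theorems \ref{long} and \ref{short}). The upper and lower bounds do not coincide, and several questions remain open:
\begin{itemize}
\item {\bfi The echo state property for long memory.} We do not know whether Corollary \ref{rates}{\bf (ii)} holds for $E_n^\esp$. The counter in Theorem \ref{long} is needed by our proof because the reference input varies in time.
\item {\bfi The optimal losses.} We have not shown that the loss from $\beta$ to $\beta/(\beta+2)$, or the iterated logarithms in Theorem \ref{short}, are necessary.
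\item {\bfi Finite smoothness.} Both reduction theorems use analyticity to pass from a small cube to all inputs. They give no information about networks with piecewise linear activations.
\item {\bfi Algorithms.} The proofs use a maximization over minors and Lipschitz extensions. It would be useful to know when reduced systems of comparable dimension can be computed efficiently from a given network.
\end{itemize}

\end{document}
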